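# Global Analysis of a Decomposition Algorithm for Strictly Localized Orthonormal Orbitals

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the nonconvex problem behind multilevel domain decomposition for electronic structure: minimize the energy of $N$ orthonormal orbitals, each confined to one of several overlapping subdomains. We assume an orthonormal basis, a spectral gap, and that no basis function lies in more than two subdomains. Let $\kappa$ be the ratio of the spectral width to the gap. We give a decomposition algorithm with exactly feasible iterates. From every starting point, its energy error is at most $O(\kappa)$ times that of the global minimizer, plus a geometrically decaying term. The algorithm needs a Fermi level in the middle half of the gap and sufficiently wide buffers. For a chain with a banded Hamiltonian and bounded $\kappa$, the buffers and the rate are independent of the length, and an iteration has linear cost. Unless P = NP, no polynomial time algorithm improves the order $\kappa$ for general pairwise overlaps, a power of $\kappa$ is unavoidable for two subdomains, and no polynomial factor is achievable when three subdomains may share a basis function.

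**Key-words:** orthogonality constraints, domain decomposition method, electronic structure calculations, global optimization, hardness of approximation

## 1 Introduction

Barrault, Cancès, Hager, and Le Bris [2] compute the electronic structure of long molecules by minimizing the energy over orbitals that are both strictly localized and exactly orthonormal. Their experiments show linear scaling, even from poor starting points. They point out that their problem may have local, nonglobal minimizers. As a first step towards a theory, Hager, Bencteux, Cancès, and Le Bris [8] analyze a model with two orbitals. Starting near nondegenerate global minimizers, they obtain a subsequence of iterates that approaches a stationary point. In this paper we treat the full problem and compare the iterates with its global minimum.

Let $H$ be a real symmetric $n$ by $n$ matrix with eigenvalues $\epsilon_1\le\dots\le\epsilon_n$, and let $1\le N<n$. The indices $1,\dots,n$ are called sites, and they are covered by subdomains $\Omega_1,\dots,\Omega_p$. The problem is

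$$
\min\ \sum_{v=1}^p \operatorname{tr}(C_v^\top HC_v)\quad\text{subject to}\quad C=[C_1\cdots C_p]\in\mathbb R^{n\times N},\quad C^\top C=I, \tag{1}
$$

where the rows of $C_v$ outside $\Omega_v$ vanish. The number of columns of each $C_v$ is free.

We say that the overlaps are *pairwise* if no site lies in three subdomains. This includes the *chain*, in which the sites form consecutive cells $M_0,\dots,M_p$ of size $q$ and $\Omega_v=M_{v-1}\cup M_v$. For the chain, (1) is problem (2.2) of [2].

Throughout, projections are orthogonal, $\|\cdot\|$ is the Frobenius norm, $\|\cdot\|_2$ is the spectral norm, and $\chi_S$ is the coordinate projection onto a set $S$ of sites. Let $\mathcal F$ be the set of matrices $D=CC^\top$ with $C$ feasible in (1). Put

$$
g=\epsilon_{N+1}-\epsilon_N,\qquad w=\epsilon_n-\epsilon_1,\qquad \kappa=w/g.
$$

We assume $g>0$, and let $D_\star$ project onto the first $N$ eigenvectors of $H$. The energy error and its global minimum are

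$$
\mathcal E(D)=\operatorname{tr}H(D-D_\star),\qquad \mathcal E_{\min}=\min_{D\in\mathcal F}\mathcal E(D).
$$

Our algorithm works with the way each overlap is shared between its two subdomains. For a nonempty overlap $M=\Omega_u\cap\Omega_v$ with $u<v$, write

$$
L=\Omega_u\setminus M,\qquad R=\Omega_v\setminus M,\qquad \Gamma=\Omega_u\cup\Omega_v .
$$

A *splitting* chooses a projection $\Pi_M$ on each $\mathbb R^M$. Its range is assigned to $u$ and its kernel to $v$. A site lying in one subdomain only is assigned to that subdomain. Let $W_v$ project onto everything assigned to $v$. The $W_v$ are mutually orthogonal and sum to $I$.

Given a symmetric matrix $B$ and an overlap $M$, define

$$
G=B_{MM},\quad X=(B_{ML}B_{ML}^\top)^{1/2},\quad Y=(B_{MR}B_{MR}^\top)^{1/2},\quad Z=G-\tfrac12I+\mathrm i(X-Y). \tag{2}
$$

Since $Z$ is complex symmetric, it has a Takagi factorization $Z=U\Sigma U^\top$, with $U$ unitary and $\Sigma$ diagonal and nonnegative [10].

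The algorithm has two parameters. The first is a Fermi level $\mu$ with

$$
\epsilon_N+g/4\le\mu\le\epsilon_{N+1}-g/4. \tag{3}
$$

The second is an integer buffer width $\ell\ge1$. The *patch* of $M$ consists of the indices $z$ for which $\Omega_z$ contains a site within $\ell$ steps of $\Gamma$ in the graph of $H$. Let $\nu$ be the largest number of patches containing a given index.

> Start from any splitting.
>
> **for** $k=1,2,\dots$
>
> **Local step.** For each overlap $M$, let $V$ be the sum of the current $W_z$ over the patch of $M$. Diagonalize the compression of $H$ to the range of $V$. Let $B^M$ project onto the eigenvectors with eigenvalues below $\mu$.
>
> **Interface step.** For each $M$, form $Z$ in (2) from $B=B^M$ and factor $Z=U\Sigma U^\top$. The new $\Pi_M$ is the spectral projection of $\operatorname{Im}(UU^\top)$ for its positive eigenvalues.
>
> **Selection step.** Diagonalize the compression of $H$ to the range of each new $W_v$. Let $D_k$ project onto eigenvectors belonging to the $N$ smallest of all these eigenvalues.
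>
> **end**

*Figure 1: The decomposition algorithm.*

The main theorem places no condition on the starting point or on the minimizers of (1).

**Theorem 1.** *Suppose that the overlaps are pairwise, $g>0$, (3) holds, and*

$$
\theta:=10^3\sqrt{\nu\kappa^3}\;e^{-\ell/(8\kappa)}\le\tfrac12 .
$$

*Then for every starting splitting and every $k\ge1$, we have $D_k\in\mathcal F$ and*

$$
\sqrt{\mathcal E(D_k)}\le 40\sqrt{\kappa\,\mathcal E_{\min}}+\theta^k\sqrt{wN}. \tag{4}
$$

*If instead every patch is taken to be $\{1,\dots,p\}$, then $\mathcal E(D_1)\le47\kappa\,\mathcal E_{\min}$.*

In operation counts, an eigenvalue or Takagi factorization of order $q$ costs $O(q^3)$.

**Corollary 1.** *Consider a chain with $g>0$ and $\mu$ as in (3). Suppose that $H_{ij}=0$ for $|i-j|>b$, where $1\le b\le q$. If $\ell=\lfloor q/b\rfloor\ge12\kappa\ln(300\kappa)$, then (4) holds with $\theta\le1/2$, each patch has at most six subdomains, and an iteration costs $O(pq^3)$. For smaller $q$, (4) holds with $\theta\le 1/2$ for some $\ell=O(\kappa\ln 2\kappa)$, and an iteration costs $O(p\ell^3q^3)$.*

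The last term in (4) contributes $O(4^{-k}w)$ to the energy per orbital, whatever the length of the chain. If $\mathcal E_{\min}=0$, the iterates converge linearly to the global minimizer.

The second theorem limits what any efficient method can achieve. To *approximate within a factor $\rho$* means to compute a number in $[\mathcal E_{\min},\rho\,\mathcal E_{\min}]$.

**Theorem 2.** *For rational $H$, each of the following is NP-hard.*

*(a) Approximation within $c\kappa$ for pairwise overlaps. Here $c>0$ is an absolute constant, $\kappa$ is any fixed sufficiently large integer, subdomains have at most 20 sites, and $H$ has a bounded number of nonzeros per row.*

*(b) Approximation within $\kappa^\alpha$, for any fixed $0\le\alpha<1/5$, for a chain with $p=2$ and block tridiagonal $H$.*

*(c) Approximation within $n^\beta$, for any fixed $\beta\ge 0$, when $p=3$, $\kappa=1$, and the three subdomains may have common sites.*

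Thus the best efficiently achievable factor for pairwise overlaps has order exactly $\kappa$, unless P = NP.

Earlier analyses give absolute error bounds. These include the decay estimates for $D_\star$ in [3] and the analysis by Chen and Lu [4] of Yang's divide-and-conquer method [17]. Our local step is a divide-and-conquer step whose boundary conditions come from the current splitting. Unlike [4], we assume no gap for the subproblems. The selection step is taken from [2].

Sathe, Harper, and Roy [16] construct compactly supported orthonormal bases for exactly banded projections, and Fishman and White [6] approximate a projection by successive local rotations. Local minima under localization constraints are discussed in [11], while [14] excludes them for the orbital minimization functional without such constraints. We know of no earlier bound relative to the global minimum of (1). The nearest analogue is the quasi-optimality of tensor train rounding [15], whose constant grows with the length of the chain. General quadratic programs with orthogonality constraints are NP-hard [12], but that result does not address the special form (1).

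Section 2 describes the feasible set. Section 3 estimates the interface and local steps, and Section 4 combines the estimates to prove Theorem 1 and Corollary 1. Theorem 2 is proved in Section 5.

## 2 The feasible set

In Sections 2–4 the overlaps are pairwise.

**Proposition 1.** *A projection of rank $N$ lies in $\mathcal F$ if and only if it commutes with all the $W_v$ of some splitting.*

*Proof.* If $D$ commutes with the $W_v$, take for $C_v$ an orthonormal basis of the range of $DW_v$.

Conversely, let $C$ be feasible. The equation $C_u^\top C_v=0$ involves only the rows in $M=\Omega_u\cap\Omega_v$, so $\chi_MC_u$ and $\chi_MC_v$ have orthogonal ranges. Let $\Pi_M$ project onto the first range. Then $W_vC_v=C_v$ for every $v$, and $DW_v=C_vC_v^\top=W_vD$. ∎

The next result explains (2). It maps the constraints on an overlap into the unitary group, where a nearest point is easy to compute.

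**Proposition 2.** *If $B\in\mathcal F$, then in (2) the matrix $2Z$ is unitary and $X+Y=|X-Y|$.*

*Proof.* Put $P_z=C_zC_z^\top$ and $G_z=(P_z)_{MM}$. Only $P_u$ and $P_v$ have nonzero rows in $M$. Hence

$$
G=G_u+G_v,\qquad B_{ML}=(P_u)_{ML},\qquad B_{MR}=(P_v)_{MR}.
$$

The $M,M$ blocks of $P_u^2=P_u$, $P_v^2=P_v$, and $P_uP_v=0$ give

$$
X^2=G_u-G_u^2,\qquad Y^2=G_v-G_v^2,\qquad G_uG_v=0.
$$

Thus $XY=0$, which proves the second claim. In a common eigenbasis of $G_u$ and $G_v$, the matrix $Z$ is diagonal with entries $t-\frac12\pm\mathrm i\sqrt{t-t^2}$, where $0\le t\le1$. Each has modulus $\frac12$. ∎

For mutually orthogonal projections $W_v$ summing to $I$, define

$$
\mathcal PB=\sum_vW_vBW_v,\qquad \eta^2=\|D_\star-\mathcal PD_\star\|^2=\sum_v\|(I-W_v)D_\star W_v\|^2. \tag{5}
$$

The map $\mathcal P$ is an orthogonal projection for the Frobenius inner product.

**Proposition 3.** *Let $\psi_j$ be orthonormal eigenvectors of $H$, and let $\epsilon_N\le\mu\le\epsilon_{N+1}$. Every projection $D$ satisfies*

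$$
\operatorname{tr}(H-\mu I)(D-D_\star)=\sum_j|\epsilon_j-\mu|\,\|(D-D_\star)\psi_j\|^2. \tag{6}
$$

*If $D$ has rank $N$, then*

$$
\tfrac g2\|D-D_\star\|^2\le\mathcal E(D)\le\tfrac w2\|D-D_\star\|^2. \tag{7}
$$

*For any family as in (5), some projection $\widehat D$ of rank $N$ commutes with all the $W_v$ and has $\mathcal E(\widehat D)\le w\eta^2$.*

*Proof.* The number $\psi_j^\top(D-D_\star)\psi_j$ equals $-\|(I-D)\psi_j\|^2$ for $j\le N$ and $\|D\psi_j\|^2$ for $j>N$. This gives (6). If $D$ has rank $N$, each of the two groups of squared norms sums to $N-\operatorname{tr}DD_\star=\frac12\|D-D_\star\|^2$. This gives (7).

Choose an eigenbasis of $\mathcal PD_\star$ in which each vector lies in the range of one $W_v$. Let $\widehat D$ project onto $N$ of these vectors with the largest eigenvalues. Then $\widehat D$ is a nearest projection of rank $N$ to $\mathcal PD_\star$, so $\|\widehat D-\mathcal PD_\star\|\le\eta$. The Pythagorean theorem gives $\|\widehat D-D_\star\|^2\le2\eta^2$, and (7) completes the proof. ∎

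## 3 The interface step and the local step

For a splitting, an overlap $M$, and a symmetric matrix $B$, write $\Pi=\Pi_M$ and define

$$
\rho_M(B)^2=2\left(\|\Pi B_{MM}(I-\Pi)\|^2+\|(I-\Pi)B_{ML}\|^2+\|\Pi B_{MR}\|^2\right).
$$

For a fixed splitting, $\rho_M$ is a seminorm and $\rho_M(B)\le\sqrt2\,\|\chi_MB\|$.

We use two known facts. First, the polar factor of a square matrix is a nearest unitary matrix in the Frobenius norm [10]. Rounding in this way is a familiar device for almost commuting matrices; see [9]. Second, Araki and Yamagami [1] prove that

$$
\|(AA^\top)^{1/2}-(A'A'^\top)^{1/2}\|\le\sqrt2\,\|A-A'\|, \tag{8}
$$

and that $\sqrt2$ can be replaced by $1$ when $A$ and $A'$ are symmetric. Rectangular matrices are covered by padding with zeros.

**Lemma 1.** *Let $\Pi_M$ be produced by the interface step from a symmetric matrix $B$. Then, with $c_0=2+2\sqrt2$,*

$$
\rho_M(B)\le c_0\,\|\chi_M(B-D')\chi_\Gamma\|\qquad\text{for every }D'\in\mathcal F.
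$$

*Proof.* Write $\widehat Z=\frac12UU^\top=K+\mathrm iS$, with $K$ and $S$ real and symmetric. The imaginary part of $\widehat Z^*\widehat Z=\frac14I$ shows that $KS=SK$. Hence $\Pi$ commutes with $K$, and

$$
2\|\Pi G(I-\Pi)\|^2\le\|G-\tfrac12I-K\|^2 .
$$

Write $S=S_+-S_-$ for the decomposition into positive and negative parts. Since $(I-\Pi)S_+=0=\Pi S_-$,

$$
\|(I-\Pi)B_{ML}\|=\|(I-\Pi)X\|\le\|X-S_+\|,\qquad \|\Pi B_{MR}\|\le\|Y-S_-\|.
$$

The parallelogram identity now yields

$$
\rho_M(B)^2\le\|Z-\widehat Z\|^2+\big\|X+Y-|S|\big\|^2. \tag{9}
$$

Let $G',X',Y',Z'$ be the matrices (2) for $D'$. Put $\alpha=\|Z-Z'\|$ and $\beta=\|X+Y-X'-Y'\|$. The matrix $2\widehat Z$ is a polar factor of $Z$, and $2Z'$ is unitary by Proposition 2. Therefore $\|Z-\widehat Z\|\le\alpha$. By Proposition 2 and the symmetric case of (8),

$$
\big\|X'+Y'-|S|\big\|\le\|X'-Y'-S\|\le\|Z'-\widehat Z\|\le2\alpha .
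$$

Substitution in (9) gives

$$
\rho_M(B)^2\le\alpha^2+(2\alpha+\beta)^2\le(3+2\sqrt2)(\alpha^2+\beta^2).
$$

Finally, (8) implies

$$
\alpha^2+\beta^2=\|G-G'\|^2+2\|X-X'\|^2+2\|Y-Y'\|^2\le4\|\chi_M(B-D')\chi_\Gamma\|^2 ,
$$

and $4(3+2\sqrt2)=c_0^2$. ∎

Lemma 1 involves only the rows in $M$. Different overlaps have disjoint rows, so the estimates can be added without a loss depending on $p$.

Call a matrix entry *far* if its two sites lie in no common subdomain. Let $\phi(B)$ be the norm of the far entries of $B$. These entries vanish for every element of $\mathcal F$.

**Lemma 2.** *For every splitting and every symmetric $B$,*

$$
\|B-\mathcal PB\|^2\le\phi(B)^2+\sum_M\rho_M(B)^2 .
$$

*Proof.* Partition the sites into cells, namely the overlaps and the private parts of the subdomains. The splitting divides the space of each cell into one or two pieces, each assigned to one subdomain. The matrix $B-\mathcal PB$ consists of the blocks of $B$ between pieces with different owners. Consider such a pair of pieces.

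If their cells lie in no common subdomain, the block is counted in $\phi(B)^2$. If they lie in the same cell $M$, the block or its transpose is $\Pi B_{MM}(I-\Pi)$.

Otherwise they lie in different cells of some $\Omega_z$. At least one piece is not assigned to $z$, and this piece belongs to an overlap $M\subset\Omega_z$. The other lies in $\Omega_z\setminus M$. The block or its transpose is then part of $(I-\Pi)B_{ML}$ or of $\Pi B_{MR}$.

Distinct pairs give distinct blocks, and the factor 2 in $\rho_M^2$ accounts for the transposes. ∎

The two lemmas also solve a matrix nearness problem, with no reference to $H$.

**Corollary 2.** *For pairwise overlaps and any symmetric $B$, one can compute $\widehat D\in\mathcal F$ with $\|B-\widehat D\|\le8\operatorname{dist}(B,\mathcal F)$ in $O(\sum_v|\Omega_v|^3)$ operations.*

*Proof.* Put $d=\operatorname{dist}(B,\mathcal F)$ and apply the interface step to $B$ on every overlap. Lemmas 1 and 2 give $\|B-\mathcal PB\|\le c_0d$. As in Proposition 3, diagonalizing the blocks of $\mathcal PB$ gives a nearest projection $\widehat D$ of rank $N$ to $\mathcal PB$, and $\widehat D\in\mathcal F$. Then $\|\widehat D-\mathcal PB\|\le(c_0+1)d$, and

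$$
\|B-\widehat D\|^2\le\big(c_0^2+(c_0+1)^2\big)d^2\le64d^2 .
$$

Only the principal blocks of $B$ on the subdomains are used, which gives the operation count. ∎

We next show that the error of the local step is small compared with the defect of the current splitting, up to far entries of $D_\star$.

**Lemma 3.** *Assume (3), and put $\phi_M=\|\chi_MD_\star(I-\chi_\Gamma)\|$. For every splitting, the local step satisfies*

$$
\|\chi_M(B^M-D_\star)\|\le2\phi_M+150\,\kappa^{3/2}e^{-\ell/(8\kappa)}\,\|(I-V)D_\star V\| .
$$

*Proof.* Shift $H$ so that $\mu=0$. Then $g/4\le|\epsilon_j|\le w$. Put

$$
H'=VHV+(I-V)H(I-V).
$$

Let $B$ be the spectral projection of $H'$ for its negative eigenvalues, and let $\Delta=B-D_\star$. The range of $V$ contains $\mathbb R^M$, so $\chi_MB=\chi_MB^M$.

The matrix $B$ minimizes $\operatorname{tr}HD$ over all projections $D$ commuting with $V$. By (6), and by Proposition 3 applied to the family $\{V,I-V\}$,

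$$
\tfrac g4\|\Delta\|^2\le\operatorname{tr}H\Delta\le2w\,\|(I-V)D_\star V\|^2. \tag{10}
$$

Let $\gamma=1/(4\kappa)$ and $j=\lfloor(\ell-1)/4\rfloor$. With $T_j$ the Chebyshev polynomial, define

$$
h(t)=T_j(1+\gamma^2-t^2)^2,\qquad f(x)=\int_0^xh\,dt\Big/\int_0^1h\,dt .
$$

The polynomial $f$ is odd, has degree at most $\ell$, and maps $[0,1]$ to itself. On $[\gamma,1]$ we have $h\le1$. On $[0,\gamma/2]$ the argument of $T_j$ is at least $\cosh\gamma$, so $h\ge e^{2j\gamma}/4$. Since $j\ge\ell/4-1$,

$$
0\le1-f(x)\le\frac8\gamma e^{-2j\gamma}\le53\,\kappa\,e^{-\ell/(8\kappa)}=:\delta\qquad(\gamma\le x\le1).
$$

Put $A=f(H/w)$, $A'=f(H'/w)$, and $E=A-A'$. Then

$$
A=|A|(I-2D_\star),\qquad A'=|A'|(I-2B),\qquad \|I-|A|\|_2\le\delta,\qquad\|E\|_2\le2 .
$$

The range of $V$ contains every coordinate vector within $\ell$ steps of $\Gamma$. Hence $H^i\chi_\Gamma=H'^i\chi_\Gamma$ for $i\le\ell$, and so $\chi_\Gamma E=0$.

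From $\Delta=(I-D_\star)B-D_\star(I-B)$ we obtain

$$
|A|\Delta+\Delta|A'|=(I-D_\star)EB+D_\star E(I-B)=EB+D_\star E(I-2B).
$$

Multiplying by $\chi_M$ and using $\chi_\Gamma E=0$ gives

$$
\chi_M\Delta\,(I+|A'|)=\chi_M(I-|A|)\Delta+\chi_MD_\star(I-\chi_\Gamma)E(I-2B).
$$

The inverse of $I+|A'|$ has spectral norm at most 1, even if $H'$ has no gap. Therefore $\|\chi_M\Delta\|\le\delta\|\Delta\|+2\phi_M$. Now use (10) and $53\sqrt8<150$. ∎

## 4 Convergence of the decomposition algorithm

We prove Theorem 1 in three steps, and Corollary 1 in a fourth. Let $\eta_k$ be the quantity (5) for the splitting after $k$ iterations.

**Step 1. Comparison with a global minimizer.** Let $D'\in\mathcal F$ attain $\mathcal E_{\min}$. Put

$$
d=\|D_\star-D'\|,\qquad d_M=\|\chi_M(D_\star-D')\chi_\Gamma\|,\qquad\phi=\phi(D_\star).
$$

The far entries of $D'$ vanish and the overlaps are disjoint. Together with (7), this gives

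$$
\sum_M\phi_M^2\le\phi^2,\qquad\phi^2+\sum_Md_M^2\le d^2\le2\mathcal E_{\min}/g. \tag{11}
$$

Consider iteration $k+1$, and let $\rho_M$ refer to the new splitting. Put $\tau_M=\|\chi_M(B^M-D_\star)\|$. Lemma 1 and the triangle inequality give

$$
\rho_M(D_\star)\le\rho_M(B^M)+\sqrt2\,\tau_M\le c_0d_M+6.25\,\tau_M. \tag{12}
$$

**Step 2. The contraction.** Let $V_M$ be the projection used in the local step for $M$. Then

$$
\sum_M\|(I-V_M)D_\star V_M\|^2\le\sum_M\ \sum_{z\in\operatorname{patch}(M)}\|(I-W_z)D_\star W_z\|^2\le\nu\eta_k^2 ,
$$

where the $W_z$ belong to the old splitting. Insert Lemma 3 into (12), and apply Lemma 2 and Minkowski's inequality. Since $6.25\cdot150<10^3$,

$$
\eta_{k+1}\le\Big(\phi^2+\sum_M(c_0d_M+12.5\,\phi_M)^2\Big)^{1/2}+\theta\eta_k .
$$

By the Cauchy–Schwarz inequality and (11), the expression in parentheses is at most $(1+c_0^2+12.5^2)d^2\le14^2d^2$. Thus

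$$
\eta_{k+1}\le14d+\theta\eta_k .
$$

Every starting splitting has $\eta_0\le\|D_\star\|=\sqrt N$. Since $\theta\le\frac12$,

$$
\eta_k\le28d+\theta^k\sqrt N. \tag{13}
$$

**Step 3. The energy.** The selection step minimizes $\operatorname{tr}HD$ over the projections of rank $N$ that commute with the splitting. By Propositions 1 and 3, $D_k\in\mathcal F$ and $\mathcal E(D_k)\le w\eta_k^2$. Now (4) follows from (11), (13), and $28\sqrt2<40$.

If every patch is $\{1,\dots,p\}$, then $B^M=D_\star$ and $\tau_M=0$. Lemma 2, (11), and (12) give $\eta_1\le c_0d$. Hence $\mathcal E(D_1)\le2c_0^2\kappa\,\mathcal E_{\min}\le47\kappa\,\mathcal E_{\min}$. This proves Theorem 1.

**Step 4. The chain.** Put $s=\lceil\ell b/q\rceil$. The patch of $M_v$ is contained in $\{v-1-s,\dots,v+2+s\}$. Thus $\nu\le2s+4$, and each local eigenproblem has order $O(sq)$. The $N$ smallest of $n$ numbers can be selected in $O(n)$ operations, so an iteration costs $O(ps^3q^3)$.

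If $\ell=\lfloor q/b\rfloor\ge12\kappa\ln(300\kappa)$, then $s=1$ and $\theta\le10^3\sqrt6\cdot300^{-3/2}<\frac12$. In general $s\le\ell$, and $\theta\le\frac12$ when $\ell$ is a sufficiently large absolute multiple of $\kappa\ln2\kappa$. This proves Corollary 1. ∎

## 5 Lower bounds

### 5.1 The factor $\kappa$

We use the following result of Feige [5]. Consider 3CNF formulas in which each clause contains three distinct variables and each variable occurs in exactly five clauses. For some $\delta_0>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\delta_0$ of the clauses.

*Proof of Theorem 2(a).* Take such a formula with $m$ clauses.

**Step 1. The subdomains.** For each variable $i$, form a directed cycle with five arcs $(i,c)$, one for each clause $c$ containing $i$. For each clause $c$, add two vertices $s_c,t_c$ and a return arc from $t_c$ to $s_c$. For each variable $i$ of $c$, add connecting arcs from $s_c$ to the tail of $(i,c)$ and from its head to $t_c$.

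The *network* of $i$ is its cycle. The network of $c$ consists of its three arcs $(i,c)$, its six connecting arcs, and its return arc. Every vertex has degree four and lies in at most three networks.

Each vertex is a subdomain. Each arc carries two sites, numbered 1 and 2, shared by its endpoints. Put $a(j)=1$ if network $j$ belongs to a variable, and $a(j)=2$ if it belongs to a clause. For each ordered pair $j,j'$ of networks through a vertex $v$, including $j=j'$, add a private site $(v,j,j')$.

A splitting gives the tail of each arc $e$ a $2$ by $2$ projection $\Pi=\Pi_e$. For each pair $j,j'$, define a flow $\varphi^{jj'}$ on their common arcs:

- For a variable $i$, let $\varphi^{ii}=\Pi_{11}$.
- For a clause $c$, let $\varphi^{cc}$ equal $\Pi_{22}$ on the connecting arcs and $1+2\Pi_{22}$ on the return arc. On $(i,c)$, let it equal $(5\Pi_{22}-1)/3$ for a positive literal and $(4-5\Pi_{22})/3$ for a negated one.
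- Let $\omega_e^j\ne0$ be the coefficient of the entry of $\Pi_e$ in $\varphi^{jj}_e$. For $j\ne j'$, let $\varphi_e^{jj'}=\omega_e^{j'}(\Pi_{12}-\frac25)$.

**Step 2. The Hamiltonian.** Let the vector $f_j$ equal 1 at site $a(j)$ of each arc of $j$ and at the sites $(v,j,\cdot)$. Let $h_j$ equal $\omega_e^j$ at site $a(j)$ of each arc $e$ of $j$, with its values at the sites $(v,\cdot,j)$ still to be chosen. All other entries vanish.

As functions of the splitting, $f_j^\top W_vh_{j'}$ and the net outflow of $\varphi^{jj'}$ at $v$ differ by a constant. Choose the entry of $h_{j'}$ at $(v,j,j')$ to cancel it. Then, for every splitting,

$$
f_j^\top W_vh_{j'}=\operatorname{div}_v\varphi^{jj'}. \tag{14}
$$

Summing over $v$ gives $f_j^\top h_{j'}=0$. The $f_j$ have disjoint supports, as do the $h_j$. All these vectors are rational, with bounded supports and bounded norms.

Let $D_-$ and $D_+$ project onto the spans of the $f_j$ and of the $h_j$. Let $N=11m$, which is the number of pairs $(v,j)$ with $v$ in network $j$. There are $5m$ vertices and $8m/5$ networks. Add $N-8m/5$ further private sites, at most two per vertex, and let $\chi$ be their coordinate projection. Each subdomain now has at most 19 sites. Put

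$$
H=I-2(D_-+\chi)+(\kappa-1)(D_+-D_-).
$$

Its eigenvalues are $\pm1$ and $\pm\kappa$, with $D_\star=D_-+\chi$ and $w/g=\kappa$. By (6),

$$
\mathcal E(D)=\|D-D_\star\|^2+(\kappa-1)\left(\|(I-D)D_-\|^2+\|DD_+\|^2\right). \tag{15}
$$

**Step 3. Satisfiable formulas.** The only projections with $\Pi_{12}=\frac25$ are

$$
\frac15\begin{bmatrix}1&2\\2&4\end{bmatrix}\quad\text{and}\quad\frac15\begin{bmatrix}4&2\\2&1\end{bmatrix}. \tag{16}
$$

Use the first on the cycles of true variables and the second on those of false variables. Then $\varphi^{cc}$ on $(i,c)$ is the truth value of the literal. The three values sum to 1, 2, or 3, so the remaining projections can be chosen to make every flow divergence free.

Let $D$ project onto the span of the $N$ vectors $W_vf_j$ with $v$ in network $j$. These vectors are independent because of the sites $(v,j,j)$. We have $D\in\mathcal F$ and $Df_j=f_j$, and (14) gives $Dh_j=0$. By (15), $\mathcal E_{\min}\le2N=22m$.

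**Step 4. Formulas far from satisfiable.** Let $D\in\mathcal F$, and take a splitting commuting with $D$. Declare $i$ true when $\Pi_{11}\le\frac12$ on a fixed arc of its cycle. Let $c$ be a violated clause.

The flows $\varphi^{cc}$, $\varphi^{ii}$, and $\varphi^{ci}$, for the variables $i$ of $c$, cannot all be divergence free. If they were, $\Pi_{11}$ would be constant on each of the three cycles. Also $\varphi^{ci}$, which lives on one arc, would vanish. Hence the projection on $(i,c)$ would be the matrix in (16) matching the value of $i$. The three literal flows would vanish, whereas the return flow is at least 1.

This argument is valid for either truth value when $\Pi_{11}=\frac12$. It involves boundedly many projections and finitely many configurations. By compactness, the squared divergences of these flows sum to at least a positive absolute constant. Each flow serves at most five clauses, so (14) yields

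$$
\sum_v\|D_-W_vD_+\|^2\ge c_1m
$$

for an absolute constant $c_1>0$.

On the other hand, $D_-W_vD_+=D_-W_vDD_++D_-(I-D)W_vD_+$. Hence the sum is at most $2\|DD_+\|^2+2\|(I-D)D_-\|^2$. By (15), $\mathcal E_{\min}\ge c_1(\kappa-1)m/2$. Comparison with Step 3 proves (a). ∎

### 5.2 Two and three subdomains

Let $\mathsf A$ be a zero-one matrix with $r\ge3$ columns and distinct rows, each containing three ones. Deciding whether $\mathsf Ax=\mathbf 1$ has a solution $x\in\{0,1\}^r$ is NP-complete [7, problem LO4]. We call $\mathsf A$ solvable if such an $x$ exists.

In this subsection, $a\lesssim b$ and $a=\widetilde O(b)$ mean $\|a\|\le r^cb$ for an absolute constant $c$. Put $\varepsilon=r^{-c_*}$, where $c_*$ is a large integer chosen last. The constants $c$ do not depend on $c_*$. Put $k=2r$.

We first encode the zero-one vectors as invariant subspaces.

**Lemma 4.** *One can construct in polynomial time a matrix $T$ with $\|T-I\|_2\le\frac1{100}$ and a projection $\Pi_0$, both of order $k$, with the following properties. If $\mathsf A$ is solvable, some projection $\Pi$ has $(I-\Pi)T\Pi=0$ and $\|\Pi-\Pi_0\|\lesssim\varepsilon$. Otherwise every projection $\Pi$ has*

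$$
\rho:=\|\Pi-\Pi_0\|+\varepsilon^{-5}\|(I-\Pi)T\Pi\|\gtrsim1 .
$$

*Proof.* Put

$$
F_1=\mathsf A^\top\mathsf A+\varepsilon I,\quad F_2=\mathbf 1\mathbf 1^\top+\varepsilon I,\quad Y_x=F_1\operatorname{diag}(x)F_2,\quad \bar Y=\tfrac13F_1F_2 .
$$

For $x\in\{0,1\}^r$,

$$
Y_x-\bar Y=\mathsf A^\top\mathsf A(x-\tfrac13\mathbf 1)\mathbf 1^\top+\widetilde O(\varepsilon).
$$

Since $\mathsf A(x-\frac13\mathbf 1)=\mathsf Ax-\mathbf 1$, the leading term has integer entries and vanishes exactly when $\mathsf Ax=\mathbf 1$. Thus $\|Y_x-\bar Y\|\lesssim\varepsilon$ for a solution, and $\|Y_x-\bar Y\|\ge1$ for any other $x$.

Let $\Pi_0$ project onto the graph of $\bar Y$. With $\Lambda=4\varepsilon^{-2}\operatorname{diag}(1,\dots,r)$, put

$$
T=I+\vartheta\begin{bmatrix}F_2^{-1}\Lambda F_2&F_2^{-1}F_1^{-1}\\0&F_1(\Lambda+I)F_1^{-1}\end{bmatrix}.
$$

The displayed matrix is $\widetilde O(\varepsilon^{-3})$, so we can choose $\vartheta\gtrsim\varepsilon^3$ with $\|T-I\|_2\le\frac1{100}$. For $Y=F_1KF_2$,

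$$
\begin{bmatrix}-Y&I\end{bmatrix}T\begin{bmatrix}I\\Y\end{bmatrix}=\vartheta F_1EF_2,\qquad E=\Lambda K-K\Lambda+K-K^2. \tag{17}
$$

Hence the graph of every $Y_x$ is invariant under $T$. This proves the first claim.

For the second, we may assume that $\rho$ is below a suitable fixed inverse power of $r$. Then $\Pi$ has rank $r$ and projects onto the graph of $Y=\Pi_{21}\Pi_{11}^{-1}$, with $\|Y-\bar Y\|\lesssim\rho$ and $\|Y-\bar Y\|\le\frac12$. Thus $\|K\|_2\le\varepsilon^{-2}$, and (17) gives $\|E\|\lesssim\rho$.

Split $K=K_d+K_o$ into its diagonal and off-diagonal parts. We have

$$
\|K^2-K_d^2\|\le2\varepsilon^{-2}\|K_o\|,\qquad\|\Lambda K-K\Lambda\|\ge4\varepsilon^{-2}\|K_o\|.
$$

The off-diagonal part of $E$ therefore gives $\varepsilon^{-2}\|K_o\|\le\|E\|$. Its diagonal part gives $\|K_d-K_d^2\|\le3\|E\|$. Hence $\|K-\operatorname{diag}(x)\|\le7\|E\|$ for some $x\in\{0,1\}^r$. It follows that $1\le\|Y_x-\bar Y\|\lesssim\rho$. ∎

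The next lemma replaces invariance by a linear constraint on a projection. It draws on the classical link between invariant subspaces and Riccati equations [13].

**Lemma 5.** *One can construct $A,B\in\mathbb R^{2k\times k}$ of spectral norm at most 2, and a projection $Q_0$ of rank $k$ and order $2k$, with the following properties. If $\mathsf A$ is solvable, some projection $Q$ of rank $k$ has $A^\top QB=I$ and $\|Q-Q_0\|\lesssim\varepsilon$. Otherwise every projection $Q$ has*

$$
\rho:=\|(I-Q)Q_0\|+\varepsilon^{-5}\|A^\top QB-I\|\gtrsim1 .
$$

*Proof.* Put

$$
\Theta=\frac16\begin{bmatrix}T+T^\top&3I-T-2T^\top\\3I-T^\top-2T&2(T+T^\top)\end{bmatrix},\qquad[A\ \ B]=\Theta^{-1/2}.
$$

In the spectral norm, $\Theta$ is within $0.02$ of $\operatorname{diag}(\frac13I,\frac23I)$. This gives the norm bounds, and also $\|A^\top B\|_2\le\frac15$.

Define $\mathcal R(\Pi)=(I-\Pi)T\Pi+\Pi T^\top(I-\Pi)$. For symmetric $X$, expansion shows that

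$$
\begin{bmatrix}X&I\end{bmatrix}\Theta\begin{bmatrix}X\\I\end{bmatrix}=X-\tfrac16\mathcal R(X-I). \tag{18}
$$

Let $Q(X)$ project onto the range of $U=\Theta^{1/2}[X\ \ I]^\top$. Note that $A^\top U=X$ and $B^\top U=I$. Put $X_0=I+\Pi_0$ and $Q_0=Q(X_0)$.

In the solvable case, take $X=I+\Pi$ with $\Pi$ from Lemma 4. By (18), $U^\top U=X$. Hence $Q=UX^{-1}U^\top$ satisfies $A^\top QB=I$. The singular values of $U$ are bounded away from zero, so $\|Q-Q_0\|\lesssim\|X-X_0\|\lesssim\varepsilon$.

In the other case, we may again assume that $\rho$ is small. Put $C=A^\top QB$ and $X=A^\top QA$. The matrix $A^\top(I-Q)B=A^\top B-C$ is nonsingular, so $Q$ has rank at most $k$. Therefore

$$
\|Q-Q_0\|^2\le2k-2\operatorname{tr}QQ_0=2\|(I-Q)Q_0\|^2\le2\rho^2 .
$$

Since $(A^\top-X_0B^\top)Q_0=0$, we obtain $X-X_0C^\top=\widetilde O(\rho)$. Hence $X-X_0=\widetilde O(\rho)$.

The identity $Q^2=Q$ gives $X=[X\ \ C]\,\Theta\,[X\ \ C]^\top$. By (18), $\mathcal R(X-I)=\widetilde O(\varepsilon^5\rho)$. If $y$ is a unit eigenvector of $X-I$ with eigenvalue $t$, then

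$$
y^\top\mathcal R(X-I)y=2t(1-t)\,y^\top Ty,\qquad y^\top Ty\ge0.99 .
$$

Thus $X-I=\Pi+\widetilde O(\varepsilon^5\rho)$ for a projection $\Pi$. This projection satisfies $\Pi-\Pi_0=\widetilde O(\rho)$ and

$$
(I-\Pi)T\Pi=(I-\Pi)\mathcal R(\Pi)\Pi=\widetilde O(\varepsilon^5\rho).
$$

Lemma 4 gives $\rho\gtrsim1$. ∎

*Proof of Theorem 2(b) and (c).*

**Step 1. A common embedding.** Take four groups of sites $L,R,O,M$. Define $J=[J_1\ J_2]$, with $2k+k$ columns, by its rows

$$
J_L=t\,[A^\top\ \ I],\qquad J_R=t\,[B^\top\ \ {-I}],\qquad J_O=t\operatorname{diag}(\varepsilon^5Q_0,I).
$$

Here $t>0$ is a small absolute constant. Let $J_M$ be the positive definite matrix for which $J^\top J=I$. Add zero rows to $L$ and $R$, so that $L$, $O\cup M$, and $R$ each have $6k$ sites. Put

$$
\bar J=I-JJ^\top,\qquad D(Q)=J_1QJ_1^\top+J_2J_2^\top .
$$

Apart from zero rows and columns, $D(Q)_{LR}=t^2(A^\top QB-I)$.

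Let $\Omega_1,\Omega_2,\Omega_3$ be the complements of $R,L,O$, respectively. A projection $D$ is spanned by orthonormal orbitals supported in $\Omega_1$ and $\Omega_2$ exactly when $D_{LR}=0$. Necessity is clear. For sufficiency, the range of $D\chi_L$ vanishes on $R$, and its orthogonal complement in the range of $D$ vanishes on $L$.

Suppose that $\mathsf A$ is not solvable. We claim that every projection $D$ with $D_{LR}=0$ satisfies

$$
\sigma(D):=\|\bar JD\|+\|(I-D)J_2\|+\varepsilon^5\|(I-D)J_1Q_0\|\gtrsim\varepsilon^5. \tag{19}
$$

Indeed, $\widetilde Q=J_1^\top DJ_1$ has $\widetilde Q-\widetilde Q^2=\widetilde O(\sigma)$. Rounding its eigenvalues gives a projection $Q$ with $D=D(Q)+\widetilde O(\sigma)$. Then $A^\top QB-I=\widetilde O(\sigma)$ and $(I-Q)Q_0=\widetilde O(\varepsilon^{-5}\sigma)$. Lemma 5 proves (19).

For each of (b) and (c), we now construct an instance with

$$
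\mathcal E_{\min}\lesssim\varepsilon^{12}\ \text{ if $\mathsf A$ is solvable},\qquad\mathcal E_{\min}\gtrsim\varepsilon^{10}\ \text{ otherwise}. \tag{20}
$$

**Step 2. Two subdomains.** Use $\Omega_1,\Omega_2$, with $N=2k$ and

$$
H=\varepsilon^{10}J_1(I-2Q_0)J_1^\top-J_2J_2^\top+\bar J(I+V)\bar J .
$$

Choose the symmetric matrix $V$, supported on $L\cup R$, so that the principal block of $H$ on $L\cup R$ is $I$. On this block, $\bar J=I+O(t^2)$ and the first two terms of $H$ are $O(t^2)$ in the spectral norm. Hence $V$ exists, and $\|V\|_2\le\frac12$ for small $t$.

Thus $H_{LR}=0$, $D_\star=D(Q_0)$, and $\kappa\le2\varepsilon^{-10}$. In the solvable case, the $Q$ of Lemma 5 makes $D(Q)$ feasible, with $\mathcal E(D(Q))=\varepsilon^{10}\|Q-Q_0\|^2$. In the other case, (6) gives $\mathcal E(D)\ge\sigma(D)^2/6$ for every feasible $D$. This proves (20).

**Step 3. Three subdomains.** Use $\Omega_1,\Omega_2,\Omega_3$, with $N=3k$ and $H=I-2JJ^\top$. Then $\kappa=1$ and $\mathcal E(D)=\|D-JJ^\top\|^2$.

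In the solvable case, place $D(Q)$ on the first two subdomains. Each $y$ in the range of $J_1(I-Q)$ has $\|y_O\|\lesssim\varepsilon^6\|y\|$. Replace it by

$$
y-\bar J_{\,\cdot\,O}(\bar J_{OO})^{-1}y_O .
$$

The new vector vanishes on $O$ and remains orthogonal to the range of $D(Q)$. These vectors span a space of dimension $k$, which we place on $\Omega_3$. The resulting feasible projection is $JJ^\top+\widetilde O(\varepsilon^6)$.

In the other case, write a feasible $D$ as $D'+P_3$, where $P_3$ comes from $\Omega_3$. Then $D'_{LR}=0$ and $\|\bar JD'\|\le\|\bar JD\|\le\sqrt{\mathcal E(D)}$. Also $(I-D')D\chi_O=P_3\chi_O=0$, so

$$
\|(I-D')JJ_O^\top\|\le\sqrt{\mathcal E(D)},\qquad JJ_O^\top=t\,[\varepsilon^5J_1Q_0\ \ J_2].
$$

Thus $\sigma(D')\lesssim\sqrt{\mathcal E(D)}$, and (19) gives (20).

**Step 4. Rational data.** All the matrices above can be computed to accuracy $\varepsilon^{20}$ in polynomial time. In (b), round $H$ while preserving its symmetry and its zero blocks. In (c), round $J$ and use the exact projection onto its range, which keeps $\kappa=1$. These changes alter $\mathcal E_{\min}$ by $\widetilde O(\varepsilon^{20})$ and $\kappa$ by at most a factor 2.

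The ratio between the two cases in (20) is $\gtrsim\varepsilon^{-2}$. For $c_*$ large, it exceeds $\kappa^\alpha$ in (b), because $10\alpha<2$. It exceeds $n^\beta$ in (c), because $n=36r$. ∎

## 6 Conclusions

For pairwise overlaps and a spectral gap, the nonconvex problem (1) can be solved from any starting point to within $O(\kappa)$ times its optimal energy error. On banded chains with bounded $\kappa$, the work needed to reach this level, up to a given tolerance per orbital, is linear in the length.

The proof combines two estimates. The local step contracts the error inherited from the current splitting. The interface step restores exact feasibility at the price of an absolute constant, because every feasible overlap defines a symmetric unitary matrix.

The algorithm in Figure 1 differs from the iteration of [2], whose own convergence we have not analyzed. Since every $D_k$ is feasible, any descent method started from it retains the bound (4). Theorem 2(b) shows that, unless P = NP, no polynomial time method always finds the global minimum, even for two subdomains. The order $\kappa$ is optimal over all pairwise decompositions. For chains alone, our results leave the best exponent of $\kappa$ between $1/5$ and $1$.
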